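\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LP}{L_{\mathcal P}}
\newcommand{\tP}{\theta_{\mathcal P}^*}
\newcommand{\Err}{\mathrm{Err}_{\mathcal P}}

\title{A Short Proof of the Utility Bounds for\\ Differentially Private Pairwise Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairwise learning can be made differentially private by adding Gaussian noise to gradient descent.
Kang, Liu, Li and Wang bounded the excess population risk of this method, in expectation and with high probability, for Lipschitz smooth losses whose empirical risk satisfies the Polyak-{\L}ojasiewicz (PL) condition.
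Their analysis uses two notions of stability and an influence function.
We prove both bounds, with the stated constants, from one step of gradient \emph{ascent}.
The proof is short because the hypotheses are degenerate: together they force the risk to be constant.
We therefore also treat Lipschitz losses plus a regularizer, where the degeneracy disappears.
There, short arguments without stability recover the high probability rate up to logarithms.
If the empirical minimizer is unique, they improve both rates to $\tilde{\mathcal O}(1/n+p/(n\epsilon)^2)$.
\end{abstract}

\section{Introduction}

In ranking and metric learning, a model is scored on two samples at a time.
The samples are often personal records, so one wants the trained model to satisfy Differential Privacy (DP) \citep{dwork}.
\citet{kang} achieve this by perturbing each gradient of the pairwise empirical risk.
Their main results, Theorems 2 and 3 of that paper, bound the excess population risk without assuming convexity.
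For $n$ samples, dimension $p$ and privacy budget $\epsilon$, the rates are $\sqrt p/(n\epsilon)$ in expectation and $\sqrt p/(\sqrt n\epsilon)$ with high probability, up to logarithms.

This paper gives simpler proofs. Its contributions are the following.\\
\textbf{A One-Step Proof.}
The Lipschitz and PL conditions bound the empirical optimality gap by $G^2/(2\mu)$.
Smoothness and the PL condition show that an ascent step multiplies this gap by at least $1+\mu/L$.
Hence the gap is zero, and both theorems follow exactly as stated.
The whole argument is Lemma~\ref{lem:main}.\\
\textbf{Bounds for Regularized Losses.}
That argument also shows that the original hypotheses admit no nontrivial problem.
The regularized examples of \citet{kang} are Lipschitz only after the regularizer is subtracted.
We prove utility bounds under this weaker hypothesis, by arguments that do not use Lemma~\ref{lem:main}.

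Section 2 credits earlier work, and Sections 3 and 4 fix the setting and the algorithm.
Section 5 contains the utility bounds.
Section 6 compares the proofs, Section 7 gives examples, and Section 8 concludes.

\section{Related Work}

Private pairwise learning with convex losses was studied by \citet{huai} and \citet{yang}.
For non-convex losses, \citet{kang} adapt on-average stability \citep{llk} and locally elastic stability \citep{deng}.
Stability under the PL condition goes back to \citet{charles}.
For pointwise losses, it was developed further by \citet{kang22} with privacy, and by \citet{nguyen} without privacy and for arbitrary empirical minimizers.
A second approach is uniform convergence of gradients \citep{mei,foster}.
It was carried over to non-private pairwise learning by \citet{lly} and by \citet{liliu}, who obtain $\mathcal O(1/n)$ rates under the PL condition.

The conflict between bounded gradients and a global PL condition is known.
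\citet[Section 3]{retro} point it out for their own earlier analysis of stochastic gradient descent, and repair that analysis by bounding only the centered gradients.
Our contribution in Lemma~\ref{lem:main} is to observe that this conflict settles the theorems of \citet{kang}.
Our relaxation in Section~\ref{sec:reg} is in the spirit of their repair.

The tools used for that relaxation are also standard.
The descent recursion is due to \citet{polyak}; see also \citet{kns}, and \citet{wyx} for the private case.
Quadratic growth of PL functions appears in \citet{kns}, and we recall its known proof by the method of \citet{ekeland} (see \citealp{ioffe}).
Locating the empirical minimizer through the gradient at the population minimizer is classical in M-estimation (see, e.g., \citealp{zdw}).
The use of a net to control gradients follows \citet{mei}.

\section{Preliminaries}

\subsection{Differential Privacy}

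\begin{definition}[Differential Privacy \citep{dwork}]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$\mathbb P[\mathcal A(D)\in S]\le e^\epsilon\,\mathbb P[\mathcal A(D')\in S]+\delta$
for every event $S$ and all datasets $D,D'$ that differ in one entry.
\end{definition}

\subsection{Pairwise Learning}

Let $D=(z_1,\dots,z_n)$ consist of $n\ge2$ independent samples from $\mathcal P$, and let $\|\cdot\|$ be the Euclidean norm.
A pairwise loss $\ell(\theta;z,z')$, with $\theta\in\R^p$, has empirical and population risks
\[
L_D(\theta)=\frac1{n(n-1)}\sum_{i\ne j}\ell(\theta;z_i,z_j),
\qquad
\LP(\theta)=\E\,\ell(\theta;z_1,z_2)=\E\,L_D(\theta).
\]
As in \citet{kang}, these risks are finite and have minimizers, written $\theta^*$ and $\tP$.
The empirical optimality gap and the excess population risk are
\[
\Delta(\theta)=L_D(\theta)-L_D(\theta^*),
\qquad
\Err(\theta)=\LP(\theta)-\LP(\tP).
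\]

\section{Private Pairwise Learning by Gradient Perturbation}

We study Algorithm 1 of \citet{kang} with the step size $1/L$ used in both of their utility theorems.
From a starting point $\theta_0$, it computes
\begin{equation}\label{eq:alg}
\theta_t=\theta_{t-1}-\frac1L\bigl(\nabla L_D(\theta_{t-1})+b_t\bigr),
\qquad b_t\sim\mathcal N(0,\sigma^2I_p),\quad t=1,\dots,T,
\end{equation}
and returns $\theta_{priv}=\theta_T$.
Here $D,\theta_0,b_1,\dots,b_T$ are independent.

\begin{definition}[$G$-Lipschitz]
The loss is $G$-Lipschitz if $|\ell(\theta;z,z')-\ell(\theta';z,z')|\le G\|\theta-\theta'\|$ for all $\theta,\theta',z,z'$.
\end{definition}

\begin{remark}[The parameter space]
\citet{kang} define the loss on a set $\mathcal C\subseteq\R^p$.
Their algorithm has no projection, so $\theta_1$ has a positive density on all of $\R^p$.
The loss of the iterates is thus almost surely defined only if $\mathcal C=\R^p$ up to a null set, across which the hypotheses extend by continuity.
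Taking $\theta\in\R^p$ is therefore no restriction.

Nor can one define the loss everywhere and impose the Lipschitz and smoothness bounds only on a ball $\mathcal C$.
Take $\ell=K\operatorname{dist}(\theta,\mathcal C)^2$, $\theta_0\in\mathcal C$ and $T=1$.
This loss vanishes on $\mathcal C$ and satisfies the PL condition below everywhere once $K\ge\mu/2$.
As $K\to\infty$, the left side of \eqref{eq:exp} diverges while the right side stays fixed.
\end{remark}

\subsection{Privacy Guarantees}

Our utility bounds hold for every $\sigma>0$ and never use privacy.
To state rates, we use the noise level of \citet{kang},
\begin{equation}\label{eq:sigma}
\sigma=\frac{8G\sqrt{T\log(1/\delta)}}{n\epsilon}.
\end{equation}
One sample occurs in a fraction $2/n$ of the ordered pairs, so replacing it changes $\nabla L_D(\theta)$ by at most $4G/n$.
By \citet{bun}, $T$ adaptive Gaussian mechanisms with sensitivity $s$ are together $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP, where $\rho=Ts^2/(2\sigma^2)$.
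Here $\rho=\epsilon^2/(8\log(1/\delta))$, which gives $(\epsilon,\delta)$-DP whenever $\epsilon\le2\log(1/\delta)$.

\section{Utility Bounds}

Two more hypotheses enter the utility theorems.

\begin{definition}[$L$-smooth]
The loss is $L$-smooth if $\|\nabla\ell(\theta;z,z')-\nabla\ell(\theta';z,z')\|\le L\|\theta-\theta'\|$ for all $\theta,\theta',z,z'$.
\end{definition}

\begin{definition}[PL condition]
The empirical risk is $\mu$-PL, where $\mu>0$, if for almost every $D$ we have $\|\nabla L_D(\theta)\|^2\ge2\mu\Delta(\theta)$ for all $\theta$.
\end{definition}

If the loss is $L$-smooth, then so are $f=L_D$ and $f=\LP$.
Integrating the gradient along a segment gives
\begin{equation}\label{eq:taylor}
\bigl|f(\theta+h)-f(\theta)-\langle\nabla f(\theta),h\rangle\bigr|\le\frac L2\|h\|^2 .
\end{equation}

\begin{lemma}\label{lem:main}
Let the loss be $G$-Lipschitz and $L$-smooth, and let the empirical risk be $\mu$-PL.
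Then $\Delta\equiv0$ almost surely, and $\Err\equiv0$.
\end{lemma}

\begin{proof}
Fix $D$ for which the PL condition holds.
Since $\|\nabla L_D\|\le G$, the number $S=\sup_\theta\Delta(\theta)$ is at most $G^2/(2\mu)$.
For any $\theta$, put $g=\nabla L_D(\theta)$.
By \eqref{eq:taylor} and the PL condition,
\[
S\ \ge\ \Delta\Bigl(\theta+\frac gL\Bigr)\ \ge\ \Delta(\theta)+\frac{\|g\|^2}{2L}\ \ge\ \Bigl(1+\frac\mu L\Bigr)\Delta(\theta).
\]
Taking the supremum over $\theta$ gives $S\ge(1+\mu/L)S$, so $S=0$.
Thus $L_D$ is almost surely constant in $\theta$, and $\Err(\theta)=\E[L_D(\theta)-L_D(\tP)]=0$ for every $\theta$.
\end{proof}

\subsection{Expectation Bound}

\begin{theorem}[Theorem 2 of \citealp{kang}]\label{thm:exp}
Let the loss be $G$-Lipschitz and $L$-smooth, and let the empirical risk be $\mu$-PL. Then
\begin{equation}\label{eq:exp}
\begin{aligned}
\E\,\Err(\theta_{priv})\le\inf_{\tau>0}\biggl\{&2(\tau+L)\left(\frac{16G^2T^2}{L^2n^2}+\frac{pT^2\sigma^2}{2L^2}+\frac{4\sqrt{2p}\,GT^2\sigma}{L^2n}\right)\\
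&+\frac{G^2}{2\tau}+\Bigl(1-\frac\mu L\Bigr)^T\Delta(\theta_0)+\frac{p\sigma^2}{2\mu}\biggr\}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:main}, the left side and $\Delta(\theta_0)$ vanish. All other terms are nonnegative.
\end{proof}

\subsection{High Probability Bound}

The second bound of \citet{kang} involves a bound $M_\ell$ on the loss and a locally elastic stability constant $\bar\beta=\sup_z\E_{z',z''}\beta(z;z',z'')$.
We need only that both numbers are nonnegative.

\begin{theorem}[Theorem 3 of \citealp{kang}]\label{thm:hp}
Under the hypotheses of Theorem~\ref{thm:exp}, for every $T$, every $\xi\in(0,1)$ and all $c_1,c_2,c_3\ge0$, with probability at least $1-\xi$,
\begin{equation}\label{eq:hp}
\begin{aligned}
\Err(\theta_{priv})\le{}&\frac{2\bar\beta}n+(4\bar\beta+4M_\ell)\sqrt{\frac{2\log(12/\xi)}n}
+c_1\frac{G^2}{L\epsilon}\sqrt{\frac{p\log(12/\xi)\log(1/\delta)}n}\\
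&+c_2\frac{G^2}{n^2L\epsilon}\sqrt{\frac{p\log(1/\delta)}\xi}
+c_3\frac{G^2p\log(1/\delta)}{n^2\epsilon^2\mu\xi}
+\Bigl(M_\ell+\frac{G^2}{2\mu}\Bigr)\sqrt{\frac{\log(3/\xi)}n}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
The left side vanishes by Lemma~\ref{lem:main}, and the right side is nonnegative.
\end{proof}

This completes the proof of the original theorems.

\subsection{Bounds for Regularized Losses}\label{sec:reg}

To reach problems with nonconstant risk, we weaken the Lipschitz hypothesis and assume no bound on the loss.

\begin{definition}[Regularized setting]
In the regularized setting, the loss is $L$-smooth, the empirical risk is $\mu$-PL with $\mu\le L$, and $\ell(\theta;z,z')-r(\theta)$ is $G$-Lipschitz for some differentiable $r$ that does not depend on the data.
We write $\kappa=L/\mu$ and $q=1-1/\kappa$.
\end{definition}

The original setting is the case $r=0$.
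The term $r$ does not affect the sensitivity of the gradient, so the privacy guarantee is unchanged.
In the rates below, $G$, $L$, $\mu$ and a bound on $\Delta(\theta_0)$ are treated as constants, and $\tilde{\mathcal O}$ hides logarithms.

The next theorem assumes that $\theta^*$ is unique.
\citet{kang} do not list this hypothesis, although their influence function treats $\theta^*$ as a single point with invertible Hessian.

\begin{theorem}\label{thm:regexp}
In the regularized setting, suppose that $\theta^*$ is almost surely unique. Then
\begin{equation}\label{eq:regexp}
\E\,\Err(\theta_{priv})\le2\kappa q^T\,\E\Delta(\theta_0)+\frac{\kappa^2}{L}\left(p\sigma^2+\frac{4G^2}n\right).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:exp}.
The output is close to $\theta^*$ because its optimality gap is small.
The point $\tP$ is close to $\theta^*$ because its empirical gradient is an average with mean zero.
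The triangle inequality then does the work of a stability analysis.

\begin{remark}
The round bracket multiplying $2(\tau+L)$ in \eqref{eq:exp} equals $A^2$, where $A=\frac TL\bigl(\frac{4G}n+\sigma\sqrt{p/2}\bigr)$.
After optimizing $\tau$ and averaging $\Delta(\theta_0)$, the right side of \eqref{eq:exp} is
\[
2GA+2LA^2+q^T\E\Delta(\theta_0)+\frac{p\sigma^2}{2\mu}
\ \ge\ \frac{8G^2T}{Ln}+\frac{pT^2\sigma^2}L+q^T\E\Delta(\theta_0).
\]
So \eqref{eq:regexp} implies \eqref{eq:exp} up to a factor $2\kappa^2$ for every $T\ge1$.
It implies \eqref{eq:exp} with its exact constants when $T\ge\kappa^2$ and $q^T\E\Delta(\theta_0)\le G^2/(Ln)$, which takes $\mathcal O(\log n)$ steps.
With $T=\lceil\kappa\log n\rceil$ and $\sigma$ as in \eqref{eq:sigma}, the rate is $\tilde{\mathcal O}(1/n+p/(n\epsilon)^2)$.
\end{remark}

The high probability bound does not need uniqueness.

\begin{theorem}\label{thm:reghp}
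In the regularized setting, let $\xi\in(0,1)$, $u=\log(2/\xi)$ and $v=p(T+\log(6n))$.
With probability at least $1-\xi$,
\begin{equation}\label{eq:reghp}
\Err(\theta_{priv})\le3\kappa q^T\Delta(\theta_0)+\frac{3\kappa\sigma^2(p+2u)}\mu+\frac{26G^2}\mu\min\Bigl\{1,\frac{1+u+v}n\Bigr\}.
\end{equation}
If $\theta^*$ is almost surely unique, the last term may be replaced by $12\kappa G^2(1+u)/(\mu n)$.
\end{theorem}

The proof is in Appendix~\ref{app:hp}.
Its main step averages the PL inequality over $D$, which gives a PL inequality for $\LP$ with additive error $\mathcal O(1/n)$.

\begin{remark}
Let $n^{-1/2}<\epsilon\le1$, and take $T=\lceil\kappa\log(\sqrt n\epsilon)\rceil$, the order used by \citet{kang}.
Since $\min\{1,x\}\le\sqrt x$, the three terms of \eqref{eq:reghp} are $\mathcal O(1/(\sqrt n\epsilon))$, $\tilde{\mathcal O}(p/(n\epsilon)^2)$ and $\tilde{\mathcal O}(\sqrt{p/n})$.
This recovers the rate of \eqref{eq:hp} up to logarithms.
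Taking $T=\lceil\kappa\log n\rceil$ gives $\tilde{\mathcal O}(p/n+p/(n\epsilon)^2)$.
\end{remark}

\section{Comparisons}

Table~\ref{tab} lists the bounds. Every row assumes smoothness and the PL condition.

\begin{table}[ht]
\centering
\caption{Excess population risk in expectation (E) and with high probability (HP).}
\label{tab}
\smallskip
\begin{tabular}{lccl}
\toprule
Result & Allows $r\ne0$ & Assumes unique $\theta^*$ & Bound\\
\midrule
\citet{kang}, E & no & no & $\tilde{\mathcal O}(\sqrt p/(n\epsilon))$\\
\citet{kang}, HP & no & no & $\tilde{\mathcal O}(\sqrt p/(\sqrt n\epsilon))$\\
Lemma~\ref{lem:main} & no & no & $0$\\
Theorem~\ref{thm:reghp}, HP & yes & no & $\tilde{\mathcal O}(p/n+p/(n\epsilon)^2)$\\
Theorems~\ref{thm:regexp} and \ref{thm:reghp}, E and HP & yes & yes & $\tilde{\mathcal O}(1/n+p/(n\epsilon)^2)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{For Expectation Bounds:}
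The original proof follows two noisy trajectories on adjacent datasets, converts their distance into a generalization bound through on-average stability, and adds an optimization bound.
The proof of Theorem~\ref{thm:exp} uses only \eqref{eq:taylor}.
The proof of Theorem~\ref{thm:regexp} uses the optimization bound, quadratic growth, and one variance computed at a fixed point.
We do not claim that \eqref{eq:exp} extends to $r\ne0$ without uniqueness.

\paragraph{For High Probability Bounds:}
The original proof builds a pairwise influence function and a noisy pairwise version of locally elastic stability, whose $\mathcal O(1/n)$ size is assumed on the basis of a Taylor approximation.
Theorem~\ref{thm:hp} needs none of this, and no concentration inequality.
Theorem~\ref{thm:reghp} needs only McDiarmid's inequality and a Gaussian moment, together with a net when $\theta^*$ is not unique.

\section{Examples}

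\begin{example}[Ranking and Metric Learning]
Let $z=(x,y)$ with $\|x\|\le1$ and $|y|\le1$, and let $\phi(s)=\log(1+e^{-s})$.
\citet{kang} consider the losses
\[
\phi\bigl((y-y')\,\theta^\top(x-x')\bigr)
\qquad\text{and}\qquad
\phi\bigl(yy'(1-(x-x')^\top\theta\,(x-x'))\bigr),
\]
each with $r(\theta)=\lambda\|\theta\|^2$ added.
In the second loss $\theta$ is a matrix, and we use the Frobenius norm.
Neither regularized loss is Lipschitz on the whole space.
However, the argument of $\phi$ is affine in $\theta$ with gradient of norm at most $4$, while $|\phi'|\le1$ and $0\le\phi''\le1/4$.
So Theorems~\ref{thm:regexp} and~\ref{thm:reghp} apply with $G=4$, $L=4+2\lambda$ and $\mu=2\lambda$.
They also bound the excess over the best model in any subset $\mathcal C$, since $\inf_{\mathcal C}\LP\ge\LP(\tP)$.
\end{example}

\begin{example}[A Non-convex Loss]
Adapting an example of \citet{kns}, let $p=1$ and $\ell=\theta^2+3a(z,z')\sin^2\theta$ with $0\le a\le1$.
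Then $L_D(\theta)=\theta^2+3\bar a\sin^2\theta$, where $\bar a$ is the average of $a$ over the pairs.
This function is non-convex when $\bar a>1/3$, and its only minimizer is $0$.
From $\sin(s)/s\ge-1/4$ we get $|L_D'(\theta)|\ge|\theta|/2$, and also $L_D(\theta)\le4\theta^2$.
So both theorems apply with $G=3$, $L=8$ and $\mu=1/32$.
\end{example}

\section{Conclusions}

Both utility theorems of \citet{kang} follow from one ascent step, which shows that their hypotheses make the risk constant.
Allowing a regularizer removes this degeneracy and covers the regularized ranking and metric learning problems.
For those problems, elementary arguments give the rate $\tilde{\mathcal O}(1/n+p/(n\epsilon)^2)$, both in expectation and with high probability.

\begin{thebibliography}{99}
\small
\bibitem[Bun and Steinke(2016)]{bun}
M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. \emph{TCC}, 2016.

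\bibitem[Charles and Papailiopoulos(2018)]{charles}
Z. Charles and D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. \emph{ICML}, 2018.

\bibitem[Deng et al.(2021)]{deng}
Z. Deng, H. He, and W. Su. Toward better generalization bounds with locally elastic stability. \emph{ICML}, 2021.

\bibitem[Dwork et al.(2006)]{dwork}
C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

\bibitem[Ekeland(1974)]{ekeland}
I. Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.}, 47, 1974.

\bibitem[Foster et al.(2018)]{foster}
D. Foster, A. Sekhari, and K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. \emph{NeurIPS}, 2018.

\bibitem[Huai et al.(2020)]{huai}
M. Huai, D. Wang, C. Miao, J. Xu, and A. Zhang. Pairwise learning with differential privacy guarantees. \emph{AAAI}, 2020.

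\bibitem[Ioffe(2000)]{ioffe}
A. D. Ioffe. Metric regularity and subdifferential calculus. \emph{Russian Math. Surveys}, 55, 2000.

\bibitem[Kang et al.(2021)]{kang}
Y. Kang, Y. Liu, J. Li, and W. Wang. Towards sharper utility bounds for differentially private pairwise learning. arXiv:2105.03033, 2021.

\bibitem[Kang et al.(2022)]{kang22}
Y. Kang, Y. Liu, J. Li, and W. Wang. Sharper utility bounds for differentially private models. arXiv:2204.10536, 2022.

\bibitem[Karimi et al.(2016)]{kns}
H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-{\L}ojasiewicz condition. \emph{ECML PKDD}, 2016.

\bibitem[Karimi et al.(2026)]{retro}
H. Karimi, J. Nutini, and M. Schmidt. The Polyak-{\L}ojasiewicz paper: A 10-year retrospective. arXiv:2611.17745, 2026.

\bibitem[Lei et al.(2020)]{llk}
Y. Lei, A. Ledent, and M. Kloft. Sharper generalization bounds for pairwise learning. \emph{NeurIPS}, 2020.

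\bibitem[Lei et al.(2021)]{lly}
Y. Lei, M. Liu, and Y. Ying. Generalization guarantee of SGD for pairwise learning. \emph{NeurIPS}, 2021.

\bibitem[Li and Liu(2021)]{liliu}
S. Li and Y. Liu. Learning rates for nonconvex pairwise learning. arXiv:2111.05232, 2021.

\bibitem[McDiarmid(1989)]{mcd}
C. McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics}, 1989.

\bibitem[Mei et al.(2018)]{mei}
S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.}, 46, 2018.

\bibitem[Nguyen-Cung and Nguyen(2026)]{nguyen}
T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.

\bibitem[Polyak(1963)]{polyak}
B. T. Polyak. Gradient methods for minimizing functionals. \emph{Zh. Vychisl. Mat. Mat. Fiz.}, 3, 1963.

\bibitem[Wang et al.(2017)]{wyx}
D. Wang, M. Ye, and J. Xu. Differentially private empirical risk minimization revisited: Faster and more general. \emph{NeurIPS}, 2017.

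\bibitem[Yang et al.(2021)]{yang}
Z. Yang, Y. Lei, S. Lyu, and Y. Ying. Stability and differential privacy of stochastic gradient descent for pairwise learning with non-smooth loss. \emph{AISTATS}, 2021.

\bibitem[Zhang et al.(2013)]{zdw}
Y. Zhang, J. Duchi, and M. Wainwright. Communication-efficient algorithms for statistical optimization. \emph{JMLR}, 14, 2013.
\end{thebibliography}

\appendix

\section{Proofs for Regularized Losses}

This appendix is not needed for Theorems~\ref{thm:exp} and~\ref{thm:hp}.
Throughout, we work in the regularized setting and write $W(\theta)=\nabla L_D(\theta)-\nabla\LP(\theta)$.
The regularizer cancels in $W$, so $\|W\|\le2G$.
By smoothness, $W$ is $2L$-Lipschitz.

\subsection{Three Standard Estimates}

\begin{lemma}[Optimization]\label{lem:opt}
We have $\E\Delta(\theta_T)\le q^T\E\Delta(\theta_0)+p\sigma^2/(2\mu)$.
For $u>0$, with probability at least $1-e^{-u}$, we have $\Delta(\theta_T)\le q^T\Delta(\theta_0)+\sigma^2(p+2u)/\mu$.
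\end{lemma}

\begin{proof}
Put $g=\nabla L_D(\theta_{t-1})$. By \eqref{eq:taylor},
\[
\Delta(\theta_t)-\Delta(\theta_{t-1})\le-\frac{\langle g,g+b_t\rangle}L+\frac{\|g+b_t\|^2}{2L}=\frac{\|b_t\|^2-\|g\|^2}{2L}.
\]
The PL condition gives $\Delta(\theta_t)\le q\Delta(\theta_{t-1})+\|b_t\|^2/(2L)$. Hence
\[
\Delta(\theta_T)\le q^T\Delta(\theta_0)+\frac N{2\mu},
\qquad N=\sum_{t=1}^T(1-q)q^{T-t}\|b_t\|^2 .
\]
The weights in $N$ sum to at most $1$, so $\E N\le p\sigma^2$.
Since $\E e^{\|b_t\|^2/(4\sigma^2)}=2^{p/2}$, convexity of the exponential gives $\E e^{N/(4\sigma^2)}\le2^{p/2}\le e^{p/2}$.
By Markov's inequality, $\mathbb P[N>2\sigma^2(p+2u)]\le e^{-u}$.
\end{proof}

\begin{lemma}[Sampling]\label{lem:samp}
For fixed $\theta$, we have $\E\|W(\theta)\|^2\le4G^2/n$.
For $u>0$, with probability at least $1-e^{-u}$, we have $\|W(\theta)\|^2\le12G^2(1+u)/n$.
\end{lemma}

\begin{proof}
The vector $W(\theta)$ is the average, over ordered pairs $(i,j)$, of the centered versions of $\nabla(\ell-r)(\theta;z_i,z_j)$.
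Each has second moment at most $G^2$, and disjoint pairs give independent vectors.
A given pair meets a fraction $\frac{4n-6}{n(n-1)}\le\frac4n$ of all pairs.
Expanding the square and applying Cauchy--Schwarz proves the first claim.

The inequality of \citet{mcd} states that a function of $n$ independent variables, which changes by at most $c$ when one variable is replaced, exceeds its mean by more than $c\sqrt{nu/2}$ with probability at most $e^{-u}$.
Apply it to $\|W(\theta)\|$ with $c=4G/n$.
This gives $\|W(\theta)\|\le(2+\sqrt{8u})G/\sqrt n$, and $(2+\sqrt{8u})^2\le12(1+u)$.
\end{proof}

\begin{lemma}[Quadratic growth]\label{lem:qg}
If $L_D$ is $\mu$-PL with unique minimizer $\theta^*$, then $\|\theta-\theta^*\|^2\le2\Delta(\theta)/\mu$ for all $\theta$.
\end{lemma}

\begin{proof}
Fix $0<c<\sqrt{\mu/2}$.
The function $y\mapsto\sqrt{\Delta(y)}+c\|y-\theta\|$ is continuous and coercive, so it has a minimizer $y$.
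If $\Delta(y)>0$, the PL condition gives $\|\nabla\sqrt\Delta(y)\|\ge\sqrt{\mu/2}>c$, and a small step against this gradient would lower the function.
Hence $\Delta(y)=0$ and $y=\theta^*$.
Comparing the values at $\theta^*$ and $\theta$ gives $c\|\theta^*-\theta\|\le\sqrt{\Delta(\theta)}$.
Now let $c\uparrow\sqrt{\mu/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regexp}}\label{app:exp}

Since $\nabla\LP(\tP)=0$, we have $\nabla L_D(\tP)=W(\tP)$.
By \eqref{eq:taylor}, Lemma~\ref{lem:qg} and the PL condition at $\tP$,
\begin{equation}\label{eq:triangle}
\begin{aligned}
\Err(\theta_T)\le\frac L2\|\theta_T-\tP\|^2
&\le L\|\theta_T-\theta^*\|^2+L\|\tP-\theta^*\|^2\\
&\le2\kappa\Delta(\theta_T)+2\kappa\Delta(\tP)
\le2\kappa\Delta(\theta_T)+\frac\kappa\mu\|W(\tP)\|^2 .
\end{aligned}
\end{equation}
The point $\tP$ does not depend on $D$.
Taking expectations and applying Lemmas~\ref{lem:opt} and~\ref{lem:samp} gives \eqref{eq:regexp}. \qed

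\subsection{Proof of Theorem~\ref{thm:reghp}}\label{app:hp}

If $\theta^*$ is unique, insert the tail bounds of Lemmas~\ref{lem:opt} and~\ref{lem:samp} into \eqref{eq:triangle}.
Each fails with probability at most $e^{-u}=\xi/2$, which proves the last assertion.

In general, for every fixed $\theta$, the PL condition, $\E W(\theta)=0$ and Lemma~\ref{lem:samp} give
\begin{equation}\label{eq:poppl}
\Err(\theta)=\E[L_D(\theta)-L_D(\tP)]\le\frac{\E\|\nabla L_D(\theta)\|^2}{2\mu}\le\frac{\|\nabla\LP(\theta)\|^2}{2\mu}+\frac{2G^2}{\mu n}.
\end{equation}
The two ends of \eqref{eq:poppl} are deterministic functions of $\theta$, so the inequality between them also holds at $\theta_T$.
It remains to bound $\nabla\LP(\theta_T)=\nabla L_D(\theta_T)-W(\theta_T)$.
For the first part, \eqref{eq:taylor} with $h=-\nabla L_D(\theta_T)/L$ gives $\|\nabla L_D(\theta_T)\|^2\le2L\Delta(\theta_T)$.

For the second part, let $\bar\theta_t$ follow \eqref{eq:alg} with $\LP$ in place of $L_D$, using the same starting point and noise.
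Then $\bar\theta_T$ is independent of $D$, and
\[
\|\theta_t-\bar\theta_t\|\le2\|\theta_{t-1}-\bar\theta_{t-1}\|+2G/L .
\]
So $\theta_T$ lies in the ball of radius $R=2^{T+1}G/L$ about $\bar\theta_T$.
By comparison of volumes, this ball has a net of mesh $\gamma=G/(L\sqrt n)$ with at most $(3R/\gamma)^p\le e^v$ points.
Condition on $\bar\theta_T$ and apply Lemma~\ref{lem:samp} at each net point, with $u+v$ in place of $u$.
Since $W$ is $2L$-Lipschitz, a union bound shows that with probability at least $1-\xi/2$,
\[
\|W(\theta_T)\|\le G\sqrt{\frac{12(1+u+v)}n}+\frac{2G}{\sqrt n}.
\]
On this event, \eqref{eq:poppl} and $(a+b+c)^2\le3(a^2+b^2+c^2)$ give
\[
\Err(\theta_T)\le3\kappa\Delta(\theta_T)+\frac{G^2}{\mu n}\bigl(18(1+u+v)+8\bigr)
\le3\kappa\Delta(\theta_T)+\frac{26G^2(1+u+v)}{\mu n}.
\]
Using $\|W\|\le2G$ instead gives $\Err(\theta_T)\le2\kappa\Delta(\theta_T)+5G^2/\mu$, which accounts for the minimum in \eqref{eq:reghp}.
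Finally, Lemma~\ref{lem:opt} bounds $\Delta(\theta_T)$ with probability at least $1-\xi/2$, and \eqref{eq:reghp} follows. \qed

\end{document}
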